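# Exact moments of the transmission eigenvalues in a disordered wire for every symmetry index, and comparison with the sigma model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dorokhov–Mello–Pereyra–Kumar equation, with ballistic initial condition, for the transmission eigenvalues $T_1,\dots,T_N$ of a disordered wire. For every symmetry index $\beta>0$, every $N$ and every length $L>0$, we express the average of any symmetric polynomial in the $T_j$ as a finite sum of explicit integrals. These averages determine the complete distribution. For rational $\beta$ and a given observable, the dimension of the integrals is bounded independently of $N$. We deduce that each moment of the conductance is completely monotone in $L$. We also obtain its limit as $N\to\infty$ at fixed ratio of $L$ to the localization length, and its leading asymptotics in the insulating regime. For $\beta=1$ and $4$ we write out the mean conductance, extending to finite $N$ the series known from the supersymmetric sigma model.

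## I. Introduction

Phase-coherent transport through a conductor with $N$ channels is governed by its transmission eigenvalues $T_1,\dots,T_N\in[0,1]$. The conductance $g=\sum_jT_j$, the shot-noise power $\sum_jT_j(1-T_j)$ and their powers are symmetric polynomials in these variables. The basic task of the theory is to average such polynomials over the disorder.

For a quasi-one-dimensional wire of length $L$ and mean free path $l$, the distribution $\mathcal P$ of the variables $\lambda_j=1/T_j-1$ obeys the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [1]
$$
\frac{\partial\mathcal P}{\partial t}=\sum_{j=1}^N\frac{\partial}{\partial\lambda_j}\lambda_j(1+\lambda_j)J\frac{\partial}{\partial\lambda_j}\frac{\mathcal P}{J},\qquad J=\prod_{i<j}|\lambda_i-\lambda_j|^\beta,\qquad t=\frac{2L}{(\beta N+2-\beta)l}.\tag{1.1}
$$
The physical symmetry classes have $\beta=1,2,4$. We allow any $\beta>0$. Throughout, the boundaries are reflecting and the initial condition is ballistic: all $\lambda_j=0$ at $t=0$.

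Beenakker and Rejaei [2] solved Eq. (1.1) for $\beta=2$ by a mapping onto free fermions, and left $\beta=1,4$ open. From their determinant, Frahm [3] obtained all correlation functions at finite $N$. Wang and Wolfs [4] have recently given a rigorous asymptotic analysis of this ensemble. These results rest on the determinant and are confined to $\beta=2$.

For $\beta=1,4$, Caselle [5] used Hüffmann's interpretation of Eq. (1.1) as diffusion on a symmetric space. He wrote $\mathcal P$ as an $N$-fold integral over zonal spherical functions and evaluated it in the metallic and insulating limits. Heckman–Opdam theory gives such a representation for all $\beta>0$ [6,7]. An average then requires $N$ further integrations over the spherical function. The moment equations do not close, and have been solved asymptotically for large $N$ [8].

Formulas covering the whole crossover from metal to insulator come from the supersymmetric sigma model. Zirnbauer, Mirlin and Müller-Groeling [9] computed $\langle g\rangle$ and $\langle g^2\rangle$ at $N=\infty$. Brouwer and Frahm [10] corrected the result for $\beta=4$ and showed the equivalence with Eq. (1.1).

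Can the averages be computed exactly at finite $N$, when there are no free fermions? We show that they can. Theorem 1 gives the average of every Jack polynomial in the $T_j$, for all $\beta>0$, $N\ge1$ and $t>0$, as a finite sum of integrals with explicit nonnegative integrands. Jack polynomials form a basis of the symmetric polynomials, so this determines $\mathcal P$. We obtain $\mathcal P$ itself as a convergent series, not in closed form. For rational $\beta$ only integrals of low dimension survive. The mean conductance, for example, needs at most double integrals for $\beta=1$ and single integrals for $\beta=4$.

The method draws on several earlier ideas. Zhang [11] computed the spherical transform of $\prod_jT_j^\nu$, for large $\nu$, and of its products with Jacobi polynomials. We need a version for Jack polynomials, and identify it by vanishing conditions, in the spirit of Sahi and Zhang [12]. We then continue to $\nu=0$ by a residue calculus of the kind used by van Diejen and Stokman and by Neretin [13]. The truncation at rational $\beta$ parallels that found by Ha [14] in the Calogero–Sutherland model.

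The solution is derived in Sec. II. In Sec. III we isolate its dependence on $N$ and pass to thick wires. Section IV treats the insulating regime. In Sec. V we specialize to $\beta=1,2,4$ and compare with the sigma model.

## II. Exact solution

We write
$$
\theta=\beta/2,\qquad r_j=\tfrac12+\theta(j-1),\qquad \varepsilon(z)=\sum_{j=1}^N(r_j^2-z_j^2).
$$
A sign $\pm$ inside a Gamma function means the product over both signs, as in $\Gamma(a\pm z)=\Gamma(a+z)\Gamma(a-z)$. Two pair interactions will occur:
$$
\Delta(z,z')=\frac{\Gamma(\theta\pm z\pm z')}{\Gamma(\pm z\pm z')},\qquad u(z',z)=(z'^2-z^2)\frac{\Gamma(z'+\theta\pm z)}{\Gamma(z'+1-\theta\pm z)}.\tag{2.1}
$$
The symbol $\int_{[d]}$ stands for $(2^dd!)^{-1}(2\pi i)^{-d}\int dz_1\cdots dz_d$, taken along the imaginary axes. We denote by $\mathcal A$ the algebra of symmetric polynomials in $z_1^2,\dots,z_N^2$, with each $z_j^2$ of degree one.

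### A. Transformation of variables

Put $\lambda_j=\sinh^2(x_j/2)$. The backward generator $\mathcal L$ of Eq. (1.1) becomes the Heckman–Opdam Laplacian of type $C_N$. The positive roots $\alpha$ are $e_j\pm e_i$ ($i<j$), with multiplicity $\theta_\alpha=\theta$, and $2e_j$, with multiplicity $\theta_\alpha=\frac12$. Their weighted half-sum is $r=(r_1,\dots,r_N)$. Let $\sigma_\alpha$ be the reflections, and call a function invariant if all $\sigma_\alpha$ fix it. We use the following facts, valid for all $\theta>0$ [6,7].

**(H1)** The Cherednik operators
$$
Y_j=\frac{\partial}{\partial x_j}-r_j+\sum_{\alpha>0}\frac{\theta_\alpha\alpha_j}{1-e^{-\alpha\cdot x}}(1-\sigma_\alpha)
$$
commute. For $\chi\in\mathcal A$, the operator $\chi(Y)$ acts on invariant functions as an invariant differential operator $D_\chi$, symmetric with respect to $J\,d\lambda$. One has $D_\varepsilon=-\mathcal L$. In the chamber $0<x_1<\dots<x_N$, the coefficients of $D_\chi-\chi(\partial_x+r)$ are power series in the $e^{-\alpha\cdot x}$ without constant term.

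**(H2)** There is an invariant function $F_z(x)$, analytic in $x$ and $z$, with $F_z(0)=1$ and $D_\chi F_z=\chi(z)F_z$. It is uniformly bounded for real $x$ and imaginary $z$.

**(H3)** The solution of Eq. (1.1) is the probability density $\mathcal P=Jh_t$, where
$$
h_t=\text{const}\int_{[N]}e^{-t\varepsilon(z)}F_z\,M(z),\qquad M(z)=\prod_j\frac{\Gamma(\frac12\pm z_j)^2}{\Gamma(\pm2z_j)}\prod_{i<j}\Delta(z_i,z_j).
$$
The constant depends only on $N$ and $\theta$. For fixed $t>0$, the heat kernel $h_t$ has a Gaussian upper bound in $x$.

If $f$ is integrable with respect to $J\,d\lambda$, Fubini's theorem therefore gives
$$
\langle f\rangle=\text{const}\int_{[N]}e^{-t\varepsilon}\hat f\,M,\qquad \hat f(z)=\int fF_zJ\,d\lambda.\tag{2.2}
$$
The conductance is not integrable. We therefore insert a factor $\prod_jT_j^\nu$, to be removed at the end.

### B. Jack polynomials and interpolation polynomials

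Let $\kappa=(\kappa_1\ge\dots\ge\kappa_N\ge0)$ be a partition. A reverse tableau $\tau$ fills its boxes $(i,b)$, $1\le b\le\kappa_i$, with numbers from $1,\dots,N$. The entries decrease weakly along rows and strictly down columns. The Jack polynomial is [15]
$$
P_\kappa(T)=\sum_\tau\psi_\tau\prod_{(i,b)\in\kappa}T_{\tau(i,b)},\qquad \psi_\tau=\prod_{j=1}^N\prod_s\frac{H_{\kappa^{(j)}}(s)}{H_{\kappa^{(j-1)}}(s)}>0.
$$
Here $\kappa^{(j)}$ is the diagram formed by the entries larger than $j$. The box $s$ runs over those boxes of $\kappa^{(j)}$ whose row in $\tau$ contains a $j$ and whose column does not. Finally, $H_\mu(s)=(\mathrm{arm}+\theta\,\mathrm{leg}+\theta)/(\mathrm{arm}+\theta\,\mathrm{leg}+1)$, with the arm and leg lengths of $s$ measured in $\mu$. For example,
$$
g=P_{(1)},\qquad g^2=P_{(2)}+\frac{2}{1+\theta}P_{(1,1)},\qquad \sum_jT_j^2=P_{(2)}-\frac{2\theta}{1+\theta}P_{(1,1)}.
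$$
The Pieri rule reads $gP_\kappa=\sum_j\phi_jP_{\kappa+e_j}$, where the sum is over those $j$ for which $\kappa+e_j$ is a partition, and $\phi_j>0$.

Okounkov's interpolation polynomial is, up to sign,
$$
Q_\kappa(z;\nu)=\sum_\tau\psi_\tau\prod_{(i,b)\in\kappa}\Big\{\big[r_{\tau(i,b)}+\theta(i-1)-(b-1)-\nu\big]^2-z_{\tau(i,b)}^2\Big\}.\tag{2.3}
$$
We use the following characterization [16].

**(I)** $Q_\kappa$ belongs to $\mathcal A$ and has leading term $(-1)^{|\kappa|}P_\kappa(z^2)$. For $\nu>r_N$ it is, up to a factor, the only element of $\mathcal A$ of degree at most $|\kappa|$ that vanishes at $z_j=r_j-\mu_j-\nu$ for all partitions $\mu\ne\kappa$ with $|\mu|\le|\kappa|$.

A *sector* $(d,m)$ consists of an integer $0\le d\le N$ and integers $m_{d+1}\ge\dots\ge m_N\ge0$. Its points are
$$
z_j=ik_j\quad(j\le d,\ k_j\text{ real}),\qquad z_j=r_j-m_j-\nu\quad(j>d).\tag{2.4}
$$

**Lemma.** *On a sector, $Q_\kappa$ vanishes unless $m_j\ge\kappa_j$ for all $j>d$. Tableaux containing an entry $j>d$ with $m_j=0$ do not contribute. If $\nu=0$ and $z_j>0$ for all $j>d$, then $Q_\kappa\ge0$.*

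*Proof.* Take a tableau whose product in Eq. (2.3) is nonzero. We claim that $m_j\ge b$ whenever an entry $j>d$ lies in column $b$. In the first row, induction on $b$ and the monotonicity of $\tau$ and $m$ give $m_j\ge b-1$. Equality would make the factor of this box vanish. Lower entries in a column are smaller than the top entry, so they inherit the bound.

The claim gives the second assertion. If $j>d$ and $b=\kappa_j>0$, then column $b$ has at least $j$ boxes. Hence $\tau(1,b)\ge j$ and $m_j\ge m_{\tau(1,b)}\ge\kappa_j$, which is the first assertion.

At $\nu=0$, a factor with entry $j\le d$ is a sum of squares. A factor with entry $j>d$ is positive, because $r_j+\theta(i-1)-(b-1)>r_j-m_j=z_j>0$. ∎

### C. Computation of the spherical transform

Let $\nu>2r_N$, and define
$$
f_\kappa=P_\kappa(T)\prod_jT_j^\nu,\qquad \delta_j=\kappa_j-\theta(j-1).
$$
All $x$-derivatives of $f_\kappa$ are $O(\prod_jT_j^\nu)$, which is integrable with respect to $J\,d\lambda$. The $Y_j$ preserve such bounds. Using a smooth cutoff, we may therefore move $D_\chi$ onto $F_z$, and obtain $\widehat{D_\chi f_\kappa}=\chi\hat f_\kappa$. We compute $\hat f_\kappa$ in five steps.

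*1. Degree.* Put $w_j=\tanh(x_j/2)$, so that $T_j=1-w_j^2$. Then
$$
\partial_{x_j}=\tfrac12(1-w_j^2)\partial_{w_j},\quad \partial_{x_j}T_j^\nu=-\nu w_jT_j^\nu,\quad \coth\frac{x_j\pm x_i}2=\frac{1\pm w_iw_j}{w_j\pm w_i},\quad \coth x_j=\frac{1+w_j^2}{2w_j}.
$$
On $\prod_jT_j^\nu$ times a polynomial in $w$, each $Y_j$ thus gives a function of the same form, with the degree raised by at most one. Consequently $\chi\mapsto D_\chi f_\emptyset$ maps the elements of $\mathcal A$ of degree at most $n$ into the span of the $f_\mu$ with $|\mu|\le n$.

Since $\langle f_\emptyset\rangle>0$, Eq. (2.2) shows that $\hat f_\emptyset$ is nonzero on an open set. The map is therefore injective, and by equality of dimensions it is bijective. Hence
$$
f_\kappa=D_{\chi_\kappa}f_\emptyset,\qquad \hat f_\kappa=\chi_\kappa\hat f_\emptyset,\qquad \deg\chi_\kappa\le|\kappa|.
$$

*2. Action of the generator.* In the variables $y_j=1/T_j$ we have $\mathcal L=\mathcal L_0-\mathcal L_1$, with
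$$
\mathcal L_0=\sum_i(y_i^2\partial_i^2+2y_i\partial_i)+\sum_{i\ne j}\frac{2\theta y_i^2}{y_i-y_j}\partial_i,\qquad \mathcal L_1=\sum_i(y_i\partial_i^2+\partial_i)+\sum_{i\ne j}\frac{2\theta y_i}{y_i-y_j}\partial_i.
$$
Up to a multiple of the Euler operator, $\mathcal L_0$ is the Laplace–Beltrami operator whose eigenfunctions are the Jack polynomials in $T$ [15]. Thus
$$
\mathcal L_0f_\kappa=E_\kappa f_\kappa,\qquad E_\kappa=\sum_j\big[(\nu+\kappa_j-r_j)^2-r_j^2\big].
$$
Direct calculation gives $[\mathcal L_0,g]=-2\sum_i\partial_i$ and $[\mathcal L_0,[\mathcal L_0,g]]=4\mathcal L_1$. Since $E_{\kappa+e_j}-E_\kappa=2(\nu+\delta_j)$, the Pieri rule yields
$$
\mathcal Lf_\kappa=E_\kappa f_\kappa-\sum_j(\nu+\delta_j)^2\phi_jf_{\kappa+e_j}.\tag{2.5}
$$

*3. Triangularity.* Multiply the symmetrized monomial with exponent $\mu$ by $\prod_jT_j^\nu$, and expand in the chamber. The result is a multiple of
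$$
e^{-(\nu+\mu)\cdot x}\Big(1+\sum_{\eta\ne0}c_\eta e^{-\eta\cdot x}\Big),
$$
where all tail sums $\sum_{j\ge i}\eta_j$ are nonnegative. Positive roots also have nonnegative tail sums. By (H1), $D_\chi$ multiplies the leading term by $\chi(r-\mu-\nu)$ and otherwise produces only exponents of this kind. So $D_\chi$ is triangular on monomials: any other monomial that appears has larger degree, or has the same degree and lies below $\mu$ in dominance order.

Modulo larger degrees, $D_\chi$ commutes with $\mathcal L_0$, and $E_\mu$ is strictly increasing in dominance order. It follows that
$$
D_\chi f_\mu=\chi(r-\mu-\nu)f_\mu+\text{a combination of }f_{\mu'}\text{ with }|\mu'|>|\mu|.\tag{2.6}
$$

*4. Identification of $\chi_\kappa$.* Commutativity gives $D_{\chi_\kappa}f_\mu=D_{\chi_\mu}f_\kappa$. Let $|\mu|\le|\kappa|$ and $\mu\ne\kappa$. By Eq. (2.6), the coefficient of $f_\mu$ is $\chi_\kappa(r-\mu-\nu)$ on the left and zero on the right. By (I), $\chi_\kappa=c_\kappa Q_\kappa$ for some number $c_\kappa$.

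Equation (2.5) says that $(\varepsilon+E_\kappa)\chi_\kappa=\sum_j(\nu+\delta_j)^2\phi_j\chi_{\kappa+e_j}$. Comparing leading terms by the Pieri rule, we find $c_\kappa=(\nu+\delta_j)^2c_{\kappa+e_j}$. Since $c_\emptyset=1$,
$$
c_\kappa=\prod_j\frac{\Gamma(\nu-\theta(j-1))^2}{\Gamma(\nu+\delta_j)^2}.
$$

*5. The transform of $f_\emptyset$.* For $\kappa=(1,\dots,1)$ we have $Q_\kappa=\prod_j[(\nu-r_N)^2-z_j^2]$, and $f_\kappa$ is $f_\emptyset$ with $\nu$ replaced by $\nu+1$. Therefore
$$
K_\nu(z)=\hat f_\emptyset(z)\prod_j\frac{\Gamma(\nu-\theta(j-1))^2}{\Gamma(\nu-r_N\pm z_j)}
$$
has period one in $\nu$. Rescale $\lambda\to\lambda/\nu$ in the integral for $\hat f_\emptyset$. Dominated convergence and $F_z(0)=1$ give $\hat f_\emptyset\sim K\nu^{-N-\theta N(N-1)}$ as $\nu\to\infty$, with $K>0$ independent of $z$. The product of Gamma functions is asymptotic to $\nu^{N+\theta N(N-1)}$. Hence $K_\nu(z)\equiv K$, in agreement with Ref. [11].

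Substitution into Eq. (2.2) gives
$$
\langle f_\kappa\rangle=\frac{c\,S(\nu)}{\prod_j\Gamma(\nu+\delta_j)^2},\qquad S(\nu)=\int_{[N]}Q_\kappa\,e^{-t\varepsilon}M\prod_j\Gamma(\nu-r_N\pm z_j),\tag{2.7}
$$
where $c$ depends only on $N$ and $\theta$. The integral is analytic for $\operatorname{Re}\nu>r_N$. The average is analytic for $\operatorname{Re}\nu>0$ and tends to $\langle P_\kappa\rangle$ as $\nu\downarrow0$.

### D. Analytic continuation

We lower $\operatorname{Re}\nu$ at fixed $\operatorname{Im}\nu>0$. For a sector (2.4), put $m_{N+1}=0$ and $a_d=\nu-r_d+m_{d+1}$. Define
$$
A_j(z)=\frac{\Gamma(\frac12\pm z)^2}{\Gamma(1+r_N-\nu\pm z)}\prod_{i>j}u(z_i,z)\quad(j\ge d),\qquad \omega_d(z)=\frac{\Gamma(a_d\pm z)\Gamma(1-a_d\pm z)}{\Gamma(\pm2z)}A_d(z),
$$
$$
S_{d,m}(\nu)=\prod_{j>d}2z_jA_j(z_j)\int_{[d]}Q_\kappa\,e^{-t\varepsilon}\prod_{j\le d}\omega_d(z_j)\prod_{i<j\le d}\Delta(z_i,z_j).
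$$
The prefactor is finite because $\operatorname{Im}\nu\neq0$. The Gaussian $e^{-t\varepsilon}$ dominates all Gamma functions at infinity. We claim that, whenever no $r_j-\operatorname{Re}\nu$ is an integer,
$$
S(\nu)=\sum_{(d,m):\ \operatorname{Re}z_{d+1}>0}S_{d,m}(\nu).\tag{2.8}
$$
The sector $d=N$ is always included. For $\operatorname{Re}\nu>r_N$ it is the only one, and Eq. (2.8) is the definition of $S$.

To continue, we locate the poles. The factor $\Gamma(1-a_d\pm z)$ in $\omega_d$ cancels against a denominator of $A_d$. Indeed, $1-a_d$ equals $z_{d+1}+1-\theta$ for $d<N$ and $1+r_N-\nu$ for $d=N$. As long as $\operatorname{Re}z_{d+1}>-\theta/2$, the only poles that approach the contours are thus those of $\Gamma(a_d\pm z)$. They lie at
$$
z=\pm\zeta,\qquad \zeta=r_d-m_d-\nu,\qquad m_d=m_{d+1},\,m_{d+1}+1,\dots
$$
Since $a_d+\zeta$ is an integer, the reflection formula gives $\Gamma(a_d\pm z)\Gamma(1-a_d\pm z)=\Gamma(-\zeta\pm z)\Gamma(1+\zeta\pm z)$. From this and Eq. (2.1) we read off
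$$
\operatorname*{Res}_{z=\zeta}\omega_d(z)=2\zeta A_d(\zeta),\qquad \omega_d(z)\Delta(z,\zeta)=\omega_{d-1}(z).\tag{2.9}
$$
Here $\omega_{d-1}$ belongs to the sector obtained by fixing $z_d=\zeta$, in which $a_{d-1}=\theta-\zeta$.

Now let $\operatorname{Re}\zeta$ increase through zero. The poles $\pm\zeta$ have different imaginary parts, so we can continue $S_{d,m}$ by bending each contour slightly around them. After the crossing, straighten the contours one at a time. Each variable contributes two equal residue terms, because the integrand is even.

Once a variable is fixed at $\pm\zeta$, Eq. (2.9) shows that the others have weight $\omega_{d-1}$. This weight has no pole near the imaginary axis, since $\operatorname{Re}a_{d-1}$ is close to $\theta$. Their contours can be straightened without further terms.

There are thus $2d$ equal terms, which turn the factor $(2^dd!)^{-1}$ into $[2^{d-1}(d-1)!]^{-1}$. The continuation of $S_{d,m}$ is therefore $S_{d,m}+S_{d-1,(m_d,m)}$. Each sector with $d<N$ arises in this way exactly once, when its $\operatorname{Re}z_{d+1}$ becomes positive. This proves Eq. (2.8).

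### E. Removal of the regulator

For small positive $\operatorname{Re}\nu$, the sum (2.8) runs over the sectors with $m_{d+1}<r_{d+1}$. By the Lemma we may assume $\kappa_j\le m_j$ for $j>d$, so that $\delta_j<\frac12$ for these $j$. Since $\frac12-z_j$ differs from $\nu+\delta_j$ by an integer,
$$
\frac{\Gamma(\frac12\pm z_j)^2}{\Gamma(\nu+\delta_j)^2}=\Gamma(1-\nu-\delta_j)^2\qquad(j>d).
$$
This is regular at $\nu=0$. After this cancellation, Eqs. (2.7) and (2.8) extend by continuity to small real $\nu>0$. For such $\nu$,
$$
\omega_d(ik)=\frac{4\pi^3k\tanh\pi k}{\sinh^2\pi k+\sin^2\pi(r_d-\nu)}\;\frac{\prod_{j>d}u(z_j,ik)}{\Gamma(1+r_N-\nu\pm ik)}.
$$
The first fraction is bounded uniformly in $\nu$, even if $r_d$ is an integer. We may thus let $\nu\downarrow0$ by dominated convergence.

The resulting weight, at the points (2.4) with $\nu=0$, is
$$
W(z)=\frac1{d!}\prod_{j\le d}\frac{2\pi^2k_j\tanh\pi k_j}{\sinh^2\pi k_j+\sin^2\pi r_d}\;\prod_{j>d}2z_j\;\frac{\prod_{i<j\le d}\Delta(z_i,z_j)\prod_{i<j,\;j>d}u(z_j,z_i)}{\prod_{j=1}^N\Gamma(1+r_N\pm z_j)}.\tag{2.10}
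$$
It is nonnegative. The Gamma functions that involve an imaginary variable occur in conjugate pairs. The others have positive arguments, because the real $z_j$ lie in $(0,r_N]$ and increase in steps of at least $\theta$.

To find $c$, take $\kappa=\emptyset$. Then $1/\Gamma(\delta_1)=0$ removes all sectors with $d\ge1$, and $d=0$ allows only $z=r$. Hence $1=c\,W(r)\prod_j\Gamma(r_j+\frac12)^2$. We have proved the following.

**Theorem 1.** *Let $\beta>0$, $N\ge1$ and $t>0$, and let $\kappa$ have at most $N$ parts. For the solution of Eq. (1.1) with ballistic initial condition,*
$$
\langle P_\kappa(T)\rangle=\sum_{d=0}^N\sum_mC_{\kappa,d}\int_0^\infty\!dk_1\cdots\int_0^\infty\!dk_d\;\frac{W(z)}{W(r)}\,Q_\kappa(z;0)\,e^{-t\varepsilon(z)}.\tag{2.11}
$$
*Here $z=(ik_1,\dots,ik_d,\,r_{d+1}-m_{d+1},\dots,r_N-m_N)$. The inner sum is over integers $r_{d+1}>m_{d+1}\ge\dots\ge m_N$ with $m_j\ge\kappa_j$, and*
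$$
C_{\kappa,d}=\frac{\prod_{j>d}\Gamma(1-\delta_j)^2}{\prod_{j\le d}\Gamma(\delta_j)^2\,\prod_{j=1}^N\Gamma(r_j+\frac12)^2},\qquad \delta_j=\kappa_j-\theta(j-1).
$$
*Every integrand is nonnegative.*

The distribution follows from these averages. Let $\rho(T)=\prod_{i<j}|T_i-T_j|^\beta$. The density of the $T_j$ is $\rho\,h_t\prod_jT_j^{-\beta(N-1)-2}$, and its ratio to $\rho$ is bounded by (H3). Let $\mathcal J_\mu$ be the Jacobi polynomials obtained by orthonormalizing the $P_\mu$ with weight $\rho$ on $[0,1]^N$. Expanding the ratio in $L^2(\rho)$ gives the $L^1$-convergent series
$$
\mathcal P(T)=\rho(T)\sum_\mu\langle\mathcal J_\mu\rangle\,\mathcal J_\mu(T),\tag{2.12}
$$
in which each coefficient is a finite combination of the averages (2.11).

**Corollary.** *Let $\beta/2=p/q$ with positive integers $p,q$. The average of a product of $n$ power sums of the $T_j$ involves only terms of Eq. (2.11) with $d\le nq$ and all $m_j\le np$, whatever the value of $N$.*

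*Proof.* Multiplication by $\prod_j(1-\xi T_j)$ adds a vertical strip to the diagram of a Jack polynomial. Multiplication by $\prod_j(1-\eta T_j)^{-\theta}$ adds a horizontal strip [15]. The formal series
$$
\prod_{i=1}^n\prod_{j=1}^N\left(\frac{1-\xi_iT_j}{1-\eta_iT_j}\right)^p
$$
consists of $np$ factors of the first kind and $nq$ of the second. It therefore contains only $P_\kappa$ with $\kappa_{nq+1}\le np$. Differentiating once in each $\eta_i$ and setting $\xi_i=\eta_i$ gives the generating function of all products of $n$ power sums.

For these $\kappa$, the number $\delta_{nq+1}$ is a nonpositive integer, so $C_{\kappa,d}=0$ for $d>nq$. For $d\le nq$ we have $m_{d+1}<r_{d+1}\le np+\frac12$. ∎

## III. Thick wires

### A. Dependence on the number of channels

Take $\kappa\ne\emptyset$, so that only $d\ge1$ occurs. In a given sector, let $N_0$ be the last index with $z_j\ne r_j$. The sector occurs for every $N\ge N_0$, on padding $m$ with zeros. The factor $C_{\kappa,d}$ does not change with $N$, and by the Lemma neither does $Q_\kappa$.

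Put $\Lambda=r_{N+1}=\theta N+\frac12$ and $G_N(z)=\Gamma(\Lambda\pm z)$. Appending $z_N=r_N$ multiplies $W$ by a constant and, for each $j<N$, by
$$
u(r_N,z_j)\frac{\Gamma(1+r_{N-1}\pm z_j)}{\Gamma(1+r_N\pm z_j)}=\frac{G_N(z_j)}{G_{N-1}(z_j)}.
$$
The constant cancels in $W(z)/W(r)$. This ratio therefore depends on $N$ only through the factor
$$
R_N=\prod_{j\le N_0}\frac{G_N(z_j)}{G_N(r_j)}=\prod_{j\le N_0}\prod_{h=0}^\infty\frac{(\Lambda+h)^2-r_j^2}{(\Lambda+h)^2-z_j^2}.\tag{3.1}
$$
Set $R_N=0$ for $N<N_0$. Since $z_j^2<r_j^2$ for $j\le N_0$, the factor $R_N$ increases to $1$ as $N\to\infty$. Theorem 1 takes the form
$$
\langle P_\kappa\rangle_{N,t}=\int R_N\,e^{-t\varepsilon}\,d\Omega_\kappa,\tag{3.2}
$$
where $\Omega_\kappa$ is a positive measure on the union of all sectors, independent of $N$ and $t$. On its support $\varepsilon\ge\frac14$.

### B. Convergence

Let $\theta_*=\min(\theta,1)$. From Sec. II C we have
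$$
\mathcal Lg=-\theta g^2-(1-\theta)\sum_jT_j^2\le-\theta_*g^2,
$$
$$
\mathcal Lg^n=ng^{n-1}\mathcal Lg+n(n-1)g^{n-2}\sum_jT_j^2(1-T_j)\le-n\theta_*g^{n+1}+n(n-1)g^n.
$$
By Jensen's inequality, $v=\langle g^n\rangle^{1/n}$ satisfies $v'\le(n-1)v-\theta_*v^2$. The function $(n-1+1/t)/\theta_*$ satisfies the reverse inequality and diverges at $t=0$, whereas $v\le N$. Hence
$$
\langle g^n\rangle_{N,t}\le\big[(n-1+1/t)/\theta_*\big]^n\qquad\text{for all }N.\tag{3.3}
$$
Each $P_\kappa$ is bounded by an $N$-independent multiple of $g^{|\kappa|}$. Monotone convergence in Eq. (3.2) thus gives the finite limit
$$
\langle P_\kappa\rangle_{\infty,t}=\int e^{-t\varepsilon}\,d\Omega_\kappa.\tag{3.4}
$$
Every power sum is at most $g$, and Eq. (3.3) gives an exponential moment uniform in $N$. Convergence of moments therefore implies joint convergence in law of the power sums.

### C. Corrections for finite $N$

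For $j\le N_0$ we have $r_j^2-z_j^2\ge r_j/2$. Hence $r_{N_0}\le2\varepsilon$ and $|z_j^2|\le4\varepsilon^2$. Suppose first that $\varepsilon\le\Lambda/4$. Then $N_0\le N$ and $\Lambda\ge1$, and Eq. (3.1) gives
$$
-\ln R_N=\sum_{j\le N_0}\int_{z_j^2}^{r_j^2}dZ\,\sum_{h=0}^\infty\frac1{(\Lambda+h)^2-Z}.
$$
At $Z=\frac14$ the inner sum telescopes to $1/(\theta N)$. For $|Z|\le4\varepsilon^2\le\Lambda^2/4$, it differs from that value by at most
$$
8\varepsilon^2\cdot\tfrac{16}9\sum_{h\ge0}(\Lambda+h)^{-4}\le19\,\varepsilon^2/\Lambda^3.
$$
The integration intervals have total length $\varepsilon$, so
$$
\big|R_N-e^{-\varepsilon/(\theta N)}\big|\le64\,\varepsilon^3/\Lambda^3.
$$
For $\varepsilon>\Lambda/4$ this holds too, since both terms on the left lie in $[0,1]$. We insert the bound into Eq. (3.2) and use $\varepsilon^3e^{-t\varepsilon/2}\le[6/(et)]^3$. This completes the proof of the next theorem.

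**Theorem 2.** *Let $\beta>0$ and $t>0$. Let $f$ be a finite nonnegative combination of the $P_\kappa$ with $\kappa\ne\emptyset$, for example $f=g^n$ with $n\ge1$. Then $\langle f\rangle_{N,t}$ is completely monotone in $t$. At fixed $t$ it increases with $N$ to the finite limit given by Eq. (3.4), and*
$$
\Big|\langle f\rangle_{N,t}-\langle f\rangle_{\infty,\,t+1/(\theta N)}\Big|\le\frac{700}{(\theta Nt)^3}\,\langle f\rangle_{\infty,\,t/2}.\tag{3.5}
$$
*At fixed $t$, the power sums of the $T_j$ converge jointly in law as $N\to\infty$.*

For large $N$ we have $\theta Nt\simeq L/l$. A finite number of channels thus acts as a contact resistance that lengthens the wire by one mean free path. The remaining error is of order $(l/L)^3\langle f\rangle_{\infty,t/2}$.

## IV. Insulating regime

For $t\gg1$ the sector $d=1$, $m=0$ dominates. In any other sector, either $z_2$ is imaginary and $r_2^2-z_2^2\ge r_2^2\ge2\theta$, or $m_2\ge1$ and $r_2^2-z_2^2\ge2r_2-1=2\theta$. All other sectors therefore have $\varepsilon\ge\frac14+\beta$.

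The dominant sector contributes only to partitions with one row. The coefficient of $P_{(n)}$ in $g^n$ is $1$. For $N=1$,
$$
\frac{W(z)}{W(r)}=\frac{2\pi k\tanh\pi k}{(k^2+\frac14)\cosh\pi k},\qquad C_{(n),1}\,Q_{(n)}=\frac{(k^2+\frac14)\cosh\pi k}{\pi}\,\frac{|\Gamma(n-\frac12+ik)|^2}{\Gamma(n)^2}.
$$
For general $N$ we multiply by
$$
B_N(k)=\frac{R_N}{R_1}=\frac1N\left|\frac{\Gamma(\theta)\,\Gamma(\theta N+\frac12+ik)}{\Gamma(\theta N)\,\Gamma(\theta+\frac12+ik)}\right|^2.
$$
The other sectors give nonnegative contributions. At $t=1$ their sum is bounded by Eq. (3.3), and afterwards it decays at least at the rate $\frac14+\beta$. This proves Eq. (4.1) below. Equation (4.2) follows by Laplace's method at $k=0$.

**Theorem 3.** *For $\beta>0$, integer $n\ge1$, $1\le N\le\infty$ and $t\ge1$,*
$$
0\le\langle g^n\rangle-\int_0^\infty\!dk\;2k\tanh(\pi k)\,B_N(k)\frac{|\Gamma(n-\frac12+ik)|^2}{\Gamma(n)^2}e^{-t(k^2+1/4)}\le\Big(\frac n{\theta_*}\Big)^ne^{-(t-1)(\beta+1/4)}.\tag{4.1}
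$$
*In particular, as $t\to\infty$ at fixed $\beta$, $n$ and $N$,*
$$
\langle g^n\rangle\sim\frac{\pi^{3/2}}2\,B_N(0)\,\frac{\Gamma(n-\frac12)^2}{\Gamma(n)^2}\,t^{-3/2}e^{-t/4}.\tag{4.2}
$$

The limiting ratios $\langle g^n\rangle/\langle g\rangle$ are therefore those of a single channel, for every $\beta$ and $N$.

## V. Comparison with the sigma model

We now write out the mean conductance in the three physical classes. For $\kappa=(1)$ we have $Q_\kappa=\varepsilon$, $C_{\kappa,1}=1$ and $C_{\kappa,2}=\pi^{-2}\sin^2\pi\theta$. By the Corollary, $d\le2$ for $\beta=1$ and $d=1$ for $\beta=2,4$. Put $\Pi(z)=\prod_{j\le N}(r_j^2-z^2)$.

For $\beta=2$ we have $u(z',z)=(z'^2-z^2)^2$ and $\Pi(z)=G_N(z)\cos(\pi z)/\pi$. The real $z_j$ are the numbers $r_1,\dots,r_N$ with one of them, $r_n=n-\frac12$, left out. Equation (2.11) becomes
$$
\langle g\rangle=\sum_{n=1}^N2(2n-1)\int_0^\infty\!dk\;k\tanh(\pi k)\,\frac{G_N(ik)}{G_N(n-\frac12)}\,\frac{e^{-t\varepsilon}}{\varepsilon},\qquad\varepsilon=k^2+(n-\tfrac12)^2.\tag{5.1}
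$$
This is the formula that Frahm [3] derived from the Beenakker–Rejaei solution.

For $\beta=1$ we have $u(z',z)=z'^2-z^2$ and
$$
\frac{\Pi(z)}{\Gamma(1+r_N\pm z)}=G_N(z)\frac{\sin2\pi z}{2\pi^2z}.
$$
The only sector with $d=1$ is that of Sec. IV. For $d=2$, the real $z_j$ are the $r_j$ with two neighbours $h=(n-1)/2$ and $h'=n/2$ left out. Each vacancy $h$ divides $W(r)$ by $|\Pi'(h)|/\Gamma(1+r_N\pm h)=G_N(h)/(\pi h)$. This removes their mutual factor $h'^2-h^2$ twice, so it must be restored once. Each imaginary variable contributes $2G_N(ik)/[(k^2+h^2)(k^2+h'^2)]$. Thus
$$
\begin{aligned}
\langle g\rangle={}&\pi\int_0^\infty\!dk\,\tanh^2(\pi k)\frac{G_N(ik)}{G_N(\frac12)}e^{-t(k^2+1/4)}\\
&+\sum_{n=2}^N\frac{n(n-1)(2n-1)}8\int_0^\infty\!dk_1\!\int_0^\infty\!dk_2\,\frac{G_N(ik_1)G_N(ik_2)}{G_N(h)G_N(h')}\\
&\qquad\times\frac{(k_1^2-k_2^2)\tanh\pi(k_1+k_2)\tanh\pi(k_1-k_2)}{\prod_{j=1,2}(k_j^2+h^2)(k_j^2+h'^2)}\;\varepsilon\,e^{-t\varepsilon},
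\end{aligned}\tag{5.2}
$$
with $\varepsilon=k_1^2+k_2^2+h^2+h'^2$.

For $\beta=4$, replace each real $z_j$ by the two integer sites $z_j\pm\frac12$. The factors $2z_j$ and $u(z_j,z_i)$ among the real variables combine into the Vandermonde product of the squared sites. The factor $1/\Gamma(1+r_N\pm z_j)$ equals $G_N(z_j)$ times $1/\Gamma(2N\pm s)$ for each of its two sites $s$.

The point $z=r$ fills the sites $0,\dots,2N-1$. A sector leaves two vacancies $h<h'$, with $h$ even and $h'$ odd. A vacancy $h$ contributes
$$
\gamma_h=\frac{\Gamma(2N\pm h)}{\prod_{s\ne h}|s^2-h^2|}=\begin{cases}1,&h=0,\\2,&h>0,\end{cases}
$$
and the mutual factor is again restored. Against the filled lattice, the imaginary variable contributes $2k(k^2+\frac14)\tanh(\pi k)G_N(ik)$. Dividing out its interaction with the vacancies, we obtain
$$
\langle g\rangle=\sum_{\substack{0\le h<h'<2N\\h\text{ even},\ h'\text{ odd}}}4\gamma_h(h'^2-h^2)\int_0^\infty\!dk\,\frac{k(k^2+\frac14)\tanh(\pi k)\;R_N\,\varepsilon\,e^{-t\varepsilon}}{\prod_{s=h,h'}[k^2+(s-\frac12)^2][k^2+(s+\frac12)^2]},\tag{5.3}
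$$
where
$$
\varepsilon=k^2+\frac{h^2+h'^2}2-\frac14,\qquad R_N=\frac{|\Gamma(2N+\frac12+ik)|^2}{(2N+h)!\,(2N-h-1)!}\prod_{j=h/2+1}^{(h'-1)/2}\frac{N-j}{N+j}.
$$
As a check, for $N=2$ and $t\to0$ the three terms are $\frac{23}{18}$, $\frac{12}{18}$ and $\frac1{18}$. They add up to the ballistic value $2$.

By Theorem 2, the limit $N\to\infty$ is obtained by setting $R_N=1$, that is, by dropping the ratios of $G_N$, and extending the sums to infinity. Up to conventions for spin degeneracy and the unit of length, Eqs. (5.2) and (5.3) then become the sigma-model series of Refs. [9,10]. For $\beta=4$ we get the corrected series of Brouwer and Frahm, whose parity restriction appears here as the parity of the two vacancies. The extra single integral for $\beta=1$ is the sector $d=1$.

Two problems remain. First, for $\beta=1,4$ the Corollary gives every moment of the eigenvalue density as a sum of at most double integrals, but we have not summed these moments into a closed pointwise formula. Second, the DMPK equations for superconducting wires differ from Eq. (1.1) in the multiplicity of the roots $2e_j$. It would be interesting to carry out the continuation for them, and to see whether the positivity used in Secs. III and IV survives.
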